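# Side Deals in Cooperative Data Exchange with Selfish Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the incentive of selfish users to trade packets privately before a cooperative data exchange. Heidarzadeh, Tyagi, Shakkottai and Sprintson showed that, with unit transmission costs and unit packet values, payments can stabilize the exchange at minimum sum-rate and minimum sum-payment. We ask whether such a mechanism can also deter a group that first makes some transmissions among its own members and then takes part as usual. The *leverage* of a mechanism is the worst-case reduction in a group's charges per private transmission, so side deals never pay exactly when the leverage is at most one. We show that this is achievable for $n$ users if and only if $n\le4$. For every $n$, the best leverage lies between $\frac14\ln n+\frac14$ and $\frac14\ln n+\frac32$, and a polynomial-time algorithm meets the upper bound. The lower bound persists, up to an additive $O(\ln\ln n)$, for deals that consist of one uncoded packet. If a sponsor subsidizes the exchange to deter side deals, the best guaranteed fraction of the cost recovered from the users is $(4+o(1))/\ln n$. Finally, the first algorithm of Heidarzadeh et al., run with generic coding coefficients, has leverage $\Theta(\log n)$, whereas their max-min fair algorithm has leverage $n/4+O(1)$.

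## I. Introduction

The cooperative data exchange (CDE) problem has been studied extensively; see, e.g., [2]–[5]. Each of $n$ users holds part of a set of packets, and the users broadcast coded packets until everyone knows the whole set. Heidarzadeh, Tyagi, Shakkottai and Sprintson [1] considered selfish users who can pay one another. They gave two algorithms that minimize both the number of transmissions and the total payment, and under which no coalition gains by leaving. The second algorithm also maximizes the minimum utility.

Leaving is not the only option for a group that can communicate on its own. Suppose that one user holds ten packets and ten other users hold none. The second algorithm of [1] charges each of the ten users one unit. Now let the first user privately send one packet to five of them beforehand. These five are then charged $1/2$ each, and the other five $3/2$ each. The group has spent one unit and saved $5/2$, although nobody has left and nobody has misreported.

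In this work, we ask whether a better payment rule can make such *side deals* unprofitable, and if not, how small it can make the saving per private transmission. We call this quantity the *leverage*. For mechanisms that meet the requirements of [1], we prove the following.

- Side deals can be made unprofitable on all instances if and only if $n\le4$.
- The best leverage is $\frac14\ln n$ plus a number between $\frac14$ and $\frac32$. The leading term is unchanged if a deal may only be one uncoded packet.
- The first algorithm of [1], with generic coding coefficients, is within a constant factor of the best leverage. Max-min fairness forces leverage at least $(n-2)/4$.

We also determine, asymptotically, the share of the cost that a subsidized mechanism can recover while deterring all side deals.

### A. Related Work

To our knowledge, side deals have not been studied for CDE. Related manipulations are known for exchange economies [6], [8] and matching markets [7]. When some user holds every packet, sharing the cost of CDE is an airport problem, and our first algorithm then reduces to the Shapley rule of Littlechild and Owen [9].

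Leverage is a one-sided Lipschitz constant. Kumabe and Yoshida [10] study Lipschitz allocations for matching and spanning tree games. The closest results are due to Epasto et al. [11], who prove logarithmic upper and lower bounds on the $\ell_\infty\to\ell_1$ Lipschitz constant of soft-max functions, and Braga et al. [12], who prove lower bounds for support-preserving maps between the spheres of $\ell_\infty^n$ and $\ell_1^n$. These results suggest the order $\log n$ when some user holds every packet, and our Lemma 9 can be seen as a randomized form of the staircase construction in [12]. They do not give the constant $\frac14$ or the threshold $n=4$. They also do not cover general instances, or uncoded deals, which a mechanism may detect from the packet indices.

For uncoded deals we borrow the fingerprinting identity of Tardos [13], as used by Steinke and Ullman [14]. Our analysis of the first algorithm of [1] uses the clusters of Chan et al. [15].

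## II. Problem Setup

We use the model of [1]. Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of users and $X=\{x_1,\dots,x_k\}$ the set of packets. An *instance* $I$ specifies the set $X_i\subseteq X$ held by each user $i$, with $\bigcup_iX_i=X$. For $A\subseteq N$, let
$$X_A=\bigcup_{i\in A}X_i,\qquad m(A)=k-|X_A|,\qquad m_i=m(\{i\}),\qquad M=\max_i m_i .$$
A user with $m_i=0$ is a *server*. For a vector $z$, we write $z_A=\sum_{i\in A}z_i$. Also, $a^+=\max\{a,0\}$ for a number $a$, and $H_j=1+\frac12+\dots+\frac1j$.

A set $S$ with $X_S=X$ is a *coalition*, and it is *minor* if $S\ne N$. Over a sufficiently large field, non-negative integer rates $(r_i)_{i\in S}$ let all members of $S$ learn $X$ if and only if [4]
$$r_{S\setminus A}\ge m(A)\quad\text{for all non-empty }A\subsetneq S.\tag{1}$$
Let $R(S)$ be the minimum of $r_S$ subject to (1), and let $R=R(N)$. By (1), $R(S)\ge\max_{i\in S}m_i$, with equality if $S$ contains a server. By [2, Lemma 3],
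$$R\le M+\min_i m_i.\tag{2}$$

Users may make non-negative payments to one another. If user $i$ makes $r_i$ transmissions, receives $p_i^+$ and pays $p_i^-$, its utility is $(p_i^+-r_i)+(m_i-p_i^-)$. A rate-payment pair is *rational* if both brackets are non-negative for all users involved.

**Definition 1 (Optimality [1]).** A rational pair for $N$ is *stable* if no minor coalition has a rational pair of its own that is at least as good for all its members and better for one. It is *optimal* if it has minimum sum-rate and minimum sum-payment among stable pairs.

**Definition 2 (Mechanism).** A *mechanism* for $n$ users assigns an optimal pair to every instance with $n$ users and any number of packets. The *charge* of user $i$ is $q_i=p_i^-$.

An optimal pair has sum-rate and sum-payment $R$ (see [1], or Lemmas 1 and 4 below). Hence $p_i^+=r_i$, the utility of user $i$ is $m_i-q_i$, and
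$$0\le q_i\le m_i,\qquad q_N=R.\tag{3}$$

**Definition 3 (Side deal).** In a *side deal*, a group $G\subseteq N$ makes $d\ge1$ transmissions that are heard only within $G$. The order of the senders is fixed. Each transmission is one packet long and may be any function of the sender's packets and the earlier transmissions. Each member then adds the packets it can decode to its set, and the mechanism is run on the resulting instance $I'$.

Primed symbols refer to $I'$. Everyone eventually learns $X$ with or without the deal. Since members can pay one another, the deal is profitable exactly when its *saving* $q_G-q'_G$ exceeds its cost $d$.

**Definition 4 (Leverage).** The *leverage* of a mechanism is the supremum of $(q_G-q'_G)/d$ over all instances and side deals. The mechanism is *immune* if its leverage is at most $1$.

The problem is to find a mechanism with the smallest leverage.

## III. Proposed Algorithms and Bounds

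Both of our algorithms start from a rate vector $r$ of minimum sum-rate, which can be found in polynomial time [5]. They pay each sender one unit per transmission and differ only in the charges. Lemma 1 turns the charges into payments between users.

### A. Algorithm A

Algorithm A charges the first transmission to the users who miss the most packets. It lowers the threshold for paying by one after each transmission.

> **Algorithm A**
> 1. Set $q_i\leftarrow0$ for all $i\in N$.
> 2. For $l=1,\dots,R$: let $T_l\leftarrow\{i:m_i>M-l\}$, and add $1/|T_l|$ to $q_i$ for all $i\in T_l$.
> 3. Return $r$ and $q$.

**Theorem 1.** *Algorithm A is a mechanism with leverage at most $\frac14\ln n+\frac32$. Moreover, no group can lower its total charge by concealing packets, provided that every packet is still declared by some user.*

### B. Algorithm B

Algorithm B is for $n\le4$. It splits the cost as evenly as possible under individual caps.

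> **Algorithm B**
> 1. Set $c_i\leftarrow m_i$ if $n\le3$, and $c_i\leftarrow m_i/2$ if $n=4$.
> 2. If $R\le c_N$, set $q_i\leftarrow\min\{c_i,\lambda\}$, with $\lambda\ge0$ chosen so that $q_N=R$.
> 3. Otherwise, set $q\leftarrow c$ and add $R-c_N$ to the charge of the user with the largest $m_i$.
> 4. Return $r$ and $q$.

**Theorem 2.** *For $n\le4$, Algorithm B is an immune mechanism.*

### C. Lower Bounds

**Theorem 3.** *Consider any mechanism for $n$ users.*

*(i) Its leverage is at least $\frac14\ln n+\frac14$. If $n\ge5$, its leverage is at least $625/624$, so it is not immune. Both bounds hold even for deals with $d=1$.*

*(ii) If $n$ is sufficiently large, then on some instance a deal consisting of one uncoded packet saves at least $\frac14\ln n-\frac34\ln\ln n-2$.*

Immunity can be restored with outside money. A *subsidized mechanism* sets charges with $0\le q_i\le m_i$ and $q_S\le R(S)$ for every coalition $S$, including $N$. A sponsor pays the deficit $R-q_N$. The mechanism *recovers the fraction* $\zeta$ if $q_N\ge\zeta R$ on every instance.

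**Theorem 4.** *Some immune subsidized mechanism recovers the fraction $4/(\ln n+6)$, and none recovers a fraction greater than $4/\ln n$.*

### D. The Algorithms of [1]

The *knowledge* of a user is the span of the coding vectors of the packets it holds or has heard. In each round of Algorithm 1 of [1], a user whose knowledge has maximum dimension broadcasts a linear combination of its own packets. The users whose knowledge does not contain the sender's each gain one dimension, and they share the unit cost equally.

We call a run *generic* if every submatrix of its matrix of coding coefficients has the largest rank that the senders' packet sets allow. Random coefficients from a large field give a generic run with high probability, and such a run has $R$ rounds [3].

**Theorem 5.** *With generic runs and any tie-breaking, Algorithm 1 of [1] has leverage at most $3\ln n+7$.*

Algorithm 2 of [1] has the charges $q_i=(m_i-\mu)^+$, with $\mu$ chosen so that $q_N=R$. Its output is optimal and maximizes the minimum utility among optimal pairs [1, Theorem 2].

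**Theorem 6.** *For $n\ge3$, every mechanism that always maximizes the minimum utility among optimal pairs has leverage at least $(n-2)/4$. Algorithm 2 of [1] has leverage at most $(n+3)/4$.*

## IV. Proofs of Theorems

### A. Proof of Theorem 1

The first three lemmas are used throughout. The stability arguments in Lemmas 1 and 2 follow ideas in [1].

**Lemma 1.** *Let $r$ have minimum sum-rate. Suppose that $q$ satisfies (3), and that $q_S\le R(S)$ for every minor coalition $S$. Then there are payments with $p^+=r$ and $p^-=q$, and the resulting pair is optimal.*

*Proof.* We must route the supplies $q$ to the demands $r$ so that no user pays itself. Any two payers together can reach every payee, so Hall's condition reduces to $q_i\le R-r_i$. This holds because $q_i\le m_i\le r_{N\setminus\{i\}}$ by (1).

The pair is rational. Any pair for a minor coalition $S$ has total utility at most $\sum_{i\in S}m_i-R(S)\le\sum_{i\in S}(m_i-q_i)$, which proves stability. Finally, in every rational pair for $N$, the sum-payment is at least the sum-rate, which is at least $R$. ∎

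**Lemma 2.** *For every coalition $S$, we have $R\le\max\{R(S),M\}$.*

*Proof.* Take rates for $S$ with sum $R(S)$, and raise one of them until the sum is $\max\{R(S),M\}$. Give all other users rate zero. We check (1) for $N$. If $A\cap S=\emptyset$, then $r_{N\setminus A}\ge M\ge m(A)$. If $A\supseteq S$, then $m(A)=0$. Otherwise, $r_{N\setminus A}=r_{S\setminus A}\ge m(A\cap S)\ge m(A)$. ∎

**Lemma 3.** *Suppose that user $i$ makes $d_i$ of the $d$ transmissions in a side deal. Then*
$$m'(A)\le m(A)\le m'(A)+d_{N\setminus A}\quad\text{for all }A\subseteq N,$$
*and $R-d\le R'\le R$.*

*Proof.* Packet sets only grow, so $m'(A)\le m(A)$ and $R'\le R$. Fix the contents of the packets in $X_A$. The transmissions made outside $A$ determine, one after another, those made inside $A$. Hence they determine all packets in $X'_A\setminus X_A$. These packets can take arbitrary values, so there are at most $d_{N\setminus A}$ of them. It follows that if $r'$ satisfies (1) for $I'$, then $(r'_i+d_i)_{i\in N}$ satisfies (1) for $I$. ∎

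In the rest of this subsection, $q$ is the output of Algorithm A. With $n_l=|\{j:m_j\ge l\}|$, we have
$$q_i=\sum_{l=1}^{m_i}\frac1{n_l}+\frac{R-M}{n}.\tag{4}$$

**Lemma 4.** *The output of Algorithm A is optimal.*

*Proof.* Clearly $q_i\geq0$ and $q_N=R$. Let $m_0=\min_jm_j$. Since $n_l=n$ for $l\le m_0$, (2) and (4) give $q_i\le m_i-m_0+2m_0/n\le m_i$.

Let $S$ be a minor coalition. If $R>M$, then Lemma 2 gives $R(S)\ge R\ge q_S$. If $R=M$, then (4) gives $q_S\le\max_{i\in S}m_i\le R(S)$. Now apply Lemma 1. ∎

**Lemma 5.** *Concealment that leaves every packet declared does not lower $q_G$, and a side deal saves at most $d(\frac14\ln n+\frac32)$.*

*Proof.* For $G=N$ we have $q_G=R$, and both claims follow from (1) and Lemma 3. So let $G\ne N$. Put $\beta=|G|/n$ and $L=\max_{j\notin G}m_j$. Let $g_l$ and $o_l$ count the users with $m_i\ge l$ inside and outside $G$, respectively. By (4),
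$$q_G=\beta R+(1-\beta)M-L+\sum_{l=1}^{L}\frac{g_l}{g_l+o_l}.\tag{5}$$
The group cannot change $L$ or $o_l$. Concealment can only increase $R$, $M$ and $g_l$, which proves the first claim.

After a deal, Lemma 3 gives $R'\ge R-d$, $M'\ge M-d$ and $g'_l\ge g_{l+d}$. Thus (5) yields
$$q_G-q'_G\le d+\sum_{l=1}^{L}\ \sum_{g_{l+d}<a\le g_l}\frac{o_l}{(a+o_l)(a+o_l-1)}.$$
For positive integers $a$ and $o$,
$$(a+o)(a+o-1)-o(4a-2)=(a-o)(a-o-1)\ge0,$$
so each summand is at most $1/(4a-2)$. Since $g_l$ is non-increasing, each $a$ occurs for at most $d$ values of $l$. Therefore
$$\frac{q_G-q'_G}{d}\le1+\sum_{a=1}^{n-1}\frac1{4a-2}\le\frac32+\frac14\ln n,$$
where we used $1/(a-\frac12)\le\int_{a-1}^a dx/x$ for $a\ge2$. ∎

### B. Proof of Theorem 2

Here $n\le4$, and $q$ is the output of Algorithm B. Call a user $a$ *critical* if $m_a+m(N\setminus\{a\})>c_N$.

**Lemma 6.** *A critical user exists if and only if $R>c_N$. In that case it is the unique user $a$ with the largest $m_a$, and $R=m_a+m(N\setminus\{a\})$.*

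*Proof.* By (1), $R\ge m_a+m(N\setminus\{a\})$ for every $a$. So if a critical user exists, then $R>c_N$.

Conversely, let $R>c_N$. Then $n=4$ by (2). We claim that $R=m_a+m(N\setminus\{a\})$ for some $a$. If there is a server, then $R=M>0$, and any $a$ with $m_a=M$ will do. Otherwise all $m_i\ge1$, and we use the formula [5, Section III]
$$R=\max_{\mathcal P}\left\lceil\frac{\sum_{C\in\mathcal P}m(C)}{|\mathcal P|-1}\right\rceil ,$$
where $\mathcal P$ ranges over the partitions of $N$ into at least two blocks. Put $\sigma=\sum_im_i=2c_N\ge4$.

- Two pairs give a value of at most $\sigma/2$, since $m(\{i,j\})\le(m_i+m_j)/2$.
- A partition such as $\{1\},\{2\},\{3,4\}$ gives at most $(m_1+m_2+m_3+1)/2\le\sigma/2$.
- Four singletons give at most $(\sigma+2)/3\le\sigma/2$.

Hence the maximum is attained by some partition $\{a\},N\setminus\{a\}$. This proves the claim, and this user $a$ is critical.

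Finally, if $a$ is any critical user and $j\ne a$, then
$$m_a+2m(N\setminus\{a\})>\sum_{i\ne a}m_i\ge m_j+2m(N\setminus\{a\}),$$
so $m_a>m_j$. ∎

**Lemma 7.** *The output of Algorithm B is optimal.*

*Proof.* A non-critical user has $q_i\le c_i\le m_i$. A critical user $a$ has $q_a=m_a+m(N\setminus\{a\})-c_{N\setminus\{a\}}\le m_a$. So (3) holds.

Let $S$ be a minor coalition. Summing (1) over the singletons in $S$ gives $\sum_{i\in S}m_i\le(|S|-1)R(S)$, and hence $c_S\le R(S)$. If $S$ contains no critical user, then $q_S\le c_S\le R(S)$. If it contains one, then $R(S)\ge M$, and Lemma 2 gives $R(S)\ge R\ge q_S$. Now apply Lemma 1. ∎

**Lemma 8.** *Every side deal saves at most $d$.*

*Proof.* If no user outside $G$ is charged more after the deal, then the saving is at most $R-R'\le d$. So assume that $q'_j>q_j$ for some $j\notin G$. By Lemma 3, $\sum_{i\in G}(m_i-m'_i)\le(|G|-1)d$. Since $G\ne N$, this gives
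$$c_G-c'_G\le d.\tag{6}$$
We consider two cases: (i) $j$ is not critical in $I'$, and (ii) $j$ is critical in $I'$.

In case (i), $q_j<q'_j\le c_j$. So $I$ has no critical user, and $\lambda=q_j$. We have $q'_i\ge\min\{c'_i,\lambda\}$ for all $i$, because either Step 3 applies to $I'$, or $\lambda'\ge q'_j>\lambda$. Thus $q_i-q'_i\le c_i-c'_i$, and (6) gives the result.

In case (ii), $q'_G=c'_G$. If no member of $G$ is critical in $I$, then $q_G\le c_G$, and (6) again gives the result. Suppose that $a\in G$ is critical in $I$. It is not critical in $I'$, so Lemmas 3 and 6 give
$$R=m_a+m(N\setminus\{a\})\le m'_a+m'(N\setminus\{a\})+d\le c'_N+d.$$
Hence $q_G=R-c_{N\setminus G}\le c'_G+d=q'_G+d$. ∎

### C. Proof of Theorem 3

For part (i), we construct a random deal in which the mechanism learns little about who belongs to $G$. Fix $\beta,\theta\in(0,1)$, $\tau\in(0,1]$ and an integer $\rho\ge1$. User $n$ is a server.

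Independently for each $i<n$, do the following. With probability $\tau$, draw independent variables $B_i\in\{0,1\}$ and $Z_i\in\{0,1,\dots\}$ with $\Pr(B_i=1)=\beta$ and $\Pr(Z_i\ge l)=\theta^l$. Otherwise, set $B_i=Z_i=0$. Put
$$m_i=\min\{Z_i+B_i,\rho\},\qquad m'_i=\min\{Z_i,\rho\}.$$

The packets are labelled $x_{i,l}$, for $i<n$ and $1\le l\le\rho$. User $i$ misses exactly $x_{i,1},\dots,x_{i,m_i}$. The group is $G=\{n\}\cup\{i:B_i=1\}$. The server sends the sum of the packets $x_{i,m_i}$ over all $i$ with $m_i>m'_i$. Each such user decodes its own summand, so user $i$ then misses exactly $x_{i,1},\dots,x_{i,m'_i}$.

**Lemma 9.** *Let $\alpha=\beta/(\beta+(1-\beta)\theta)$. For any charging rule that charges servers nothing,*
$$\mathbb E[q_G-q'_G]=\alpha\,\mathbb E[q_N]-\beta\,\mathbb E[q'_N].$$

*Proof.* For every $l\ge1$, we have $\Pr(B_i=1\mid Z_i+B_i=l)=\alpha$ and $\Pr(B_i=1\mid Z_i=l)=\beta$. The instance $I$ carries the same information as $(m_i)_{i<n}$, and the users are independent. Hence $\Pr(i\in G\mid I)=\alpha$ whenever $m_i\ge1$. All other users have charge zero, so $\mathbb E[q_G\mid I]=\alpha q_N$. In the same way, $\mathbb E[q'_G\mid I']=\beta q'_N$. ∎

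**Lemma 10.** *Let $\tau=1$. If first $\rho\to\infty$ and then $\theta\to1$, then*
$$\liminf\,(\alpha-\beta)\,\mathbb E[M']\ge\beta(1-\beta)H_{n-1},\qquad\liminf\,\alpha\,\mathbb E[M-M']\ge\beta^2.$$

*Proof.* By monotone convergence, we may remove the truncation at $\rho$. Write $\theta=e^{-\epsilon}$. Then $Z_i$ is distributed as $\lfloor Y_i/\epsilon\rfloor$, where the $Y_i$ are independent standard exponential variables. Their maximum has mean $H_{n-1}$, so $\mathbb E[M']\ge H_{n-1}/\epsilon-1$. Since $(\alpha-\beta)/\epsilon\to\beta(1-\beta)$, the first bound follows.

If $j$ is the first index that maximizes $Z_j$, then $M-M'\ge B_j$ and $\mathbb E[B_j]=\beta$. Since $\alpha\to\beta$, the second bound follows. ∎

For a mechanism, $q_N=M$ and $q'_N=M'$ on these instances. By Lemmas 9 and 10, its leverage is at least
$$\beta(1-\beta)H_{n-1}+\beta^2 .$$
Taking $\beta=1/2$ gives at least $\frac14\ln n+\frac14$. For $n\ge5$ we have $H_{n-1}\ge25/12$, and taking $\beta=25/26$ gives at least $625/624$. This proves part (i).

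Part (i) used only (3). For part (ii) we also need stability.

**Lemma 11.** *If $S$ contains a server, then every mechanism has $q_S\le\max_{i\in S}m_i$.*

*Proof.* The maximum equals $R(S)$, so the case $S=N$ follows from (3). Suppose that $S\ne N$ and $q_S>R(S)$. Let the server make $R(S)$ transmissions to $S$, and let each $i\in S$ pay it $q_iR(S)/q_S$. This pair is rational. It harms no member and benefits every member with $q_i>0$, contradicting stability. ∎

We now use instances in which packets are erased independently. User $n$ is again a server. Draw erasure probabilities $\pi_1,\dots,\pi_{n-1}$ independently from the density
$$w(z)\propto\exp\big(-\eta\,(z-\tfrac12)^+\big),\qquad0\le z\le1,$$
where $\eta>0$. Let $y=(\max_i\pi_i-\frac12)^+$.

**Lemma 12.** *For every mechanism, the supremum of the savings of deals consisting of one uncoded packet is at least $\eta\,\mathbb E[y/4-y^3]-1$.*

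*Proof.* Fix $k$. For $0\le t\le k$, define a random instance $I_t$ as follows. Choose a uniformly random set $J$ of $t$ packets. Each user $i<n$ misses each packet of $J$ independently with probability $\pi_i$, and holds all other packets. Put
$$W_t=\mathbb E\sum_{i<n}\pi_i\,q_i(I_t),$$
so that $W_0=0$ and $W_t\ge0$.

For $t\ge1$, choose a packet of $J$ uniformly, and let the server send it to the users who miss it. These users and the server form $G$. Given $I_t$, a user $i<n$ belongs to $G$ with probability $m_i/t$. Given $\pi$, the instance after the deal is distributed as $I_{t-1}$ and is independent of $G$. Hence the expected saving is
$$\frac1t\,\mathbb E\sum_{i<n}m_iq_i-W_{t-1}=W_t-W_{t-1}+\frac1t\,\mathbb E\sum_{i<n}(m_i-t\pi_i)\,q_i,\tag{7}$$
where $m$ and $q$ refer to $I_t$.

Let $\bar q_i(z)=\mathbb E[q_i\mid\pi_i=z]$. This is a linear combination of the polynomials $z^a(1-z)^{t-a}$, and differentiation gives
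$$\mathbb E[(m_i-tz)\,q_i\mid\pi_i=z]=z(1-z)\,\frac{d\bar q_i}{dz}(z).$$
Integrate by parts against $w$. The boundary terms vanish, so $\mathbb E[(m_i-t\pi_i)q_i]=\mathbb E[s(\pi_i)q_i]$, where
$$s(z)=-\frac{1}{w(z)}\frac{d}{dz}\big[z(1-z)w(z)\big]=2z-1+\eta\,z(1-z)\,\mathbf 1\{z>\tfrac12\}.$$

Let $S=\{n\}\cup\{i<n:\pi_i\le\frac12\}$ and $D=\max_{i<n}|m_i-t\pi_i|$. Lemma 11 gives $q_S\le t/2+D$, while $q_N=M\ge t\max_i\pi_i-D$. As charges are non-negative, $q_{N\setminus S}\ge ty-2D$. For $i\notin S$ we have $\pi_i(1-\pi_i)\ge\frac14-y^2\ge0$. Using also $q_N\le t$, we obtain
$$\sum_{i<n}s(\pi_i)q_i\ge-t+\eta\big(\tfrac14-y^2\big)(ty-2D)\ge-t+\eta t\big(\tfrac y4-y^3\big)-\tfrac{\eta D}2 .$$

Since $\mathbb E[D^2]\le nt/4$, the quantity (7) is at least
$$W_t-W_{t-1}+\eta\,\mathbb E[y/4-y^3]-1-\tfrac\eta4\sqrt{n/t}.$$
Average this over $t=1,\dots,k$. The differences $W_t-W_{t-1}$ contribute $W_k/k\ge0$, and the average of the last term tends to zero as $k\to\infty$. ∎

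Take $\eta=\ln^2n$, and let $n\to\infty$. Uniformly for $0\le u\le\eta/2$,
$$\Pr\big(\eta(\pi_i-\tfrac12)>u\big)=(2+o(1))\,\frac{e^{-u}-e^{-\eta/2}}{\eta}.$$
At $u_0=\ln n-3\ln\ln n$, this probability is $(2+o(1))(\ln n)/n$. So for large $n$ we have $\Pr(\eta y\le u_0)\le1/n$, and $\mathbb E[\eta y]\ge u_0-o(1)$. Also $\Pr(\eta y>u)\le ne^{-u}$, so
$$\eta\,\mathbb E[y^3]=\eta^{-2}\,\mathbb E[(\eta y)^3]=O(\eta^{-2}\ln^3n)=o(1).$$
The bound in Lemma 12 is therefore at least $u_0/4-1-o(1)$. This proves part (ii). ∎

### D. Proof of Theorem 4

Multiply the charges of Algorithm A by $4/(\ln n+6)$. By Lemmas 4 and 5, the result is an immune subsidized mechanism.

Conversely, consider any immune subsidized mechanism that recovers a fraction $\zeta>0$. Use the random deal of Lemma 9 with $\tau=\kappa^{-j}$, where $\kappa=1-\beta+\beta/\theta>1$ and $j=0,1,\dots$. For $1\le l\le\rho$,
$$\Pr(m_i\ge l)=\kappa^{1-j}\theta^l,\qquad\Pr(m'_i\ge l)=\kappa^{-j}\theta^l .$$
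Thus $I'$ for the index $j$ is distributed as $I$ for the index $j+1$.

Let $V_j\in[0,\rho]$ be the value of $\mathbb E[q_N]$ for the index $j$. Immunity and Lemma 9 give $\alpha V_j\le1+\beta V_{j+1}$. Taking suprema over $j$ yields $(\alpha-\beta)\sup_jV_j\le1$. For $j=0$, we have $V_0\ge\zeta\,\mathbb E[M]\ge\zeta\,\mathbb E[M']$. Lemma 10 with $\beta=1/2$ now gives $\zeta\le4/H_{n-1}\le4/\ln n$. ∎

### E. Proof of Theorem 5

We show that the charges are determined by a chain of partitions, and that a deal shifts this chain by at most $2d+1$ steps.

Consider a generic run. Let $r_i$ be the number of transmissions that user $i$ has made so far, and let $f(A)=|X_A|-r_A$. Apply König's theorem to the coefficient matrix restricted to the packets outside $X_B$. It shows that the joint knowledge of a non-empty set $B$ of users has dimension
$$\min_{A\supseteq B}\big(|X_A|+r_{N\setminus A}\big)=r_N+\min_{A\supseteq B}f(A).\tag{8}$$

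A *class* is a maximal set of users with the same knowledge. Classes can only merge as the run proceeds. Since the sender has maximum dimension, the payers in a round are exactly the users outside its class.

The *level* of a user is the dimension of its knowledge minus $r_N$. It starts at $|X_i|$. Each round lowers the level of the sender's class, which is the maximum level, by one. It leaves all other levels unchanged. Let *time $\gamma$* be the first moment at which the maximum level is $\gamma$. The run starts at time $\max_i|X_i|$ and ends at time $k-R$. At time $\gamma$, the users of level $\gamma$ are those in
$$N_\gamma=\{i:|X_i|\ge\gamma\},$$
and no other user has transmitted.

Let $\mathcal P_\gamma$ be the partition of $N_\gamma$ into classes at time $\gamma$. Between times $\gamma$ and $\gamma-1$, each user in $N_\gamma$ belongs to the sender's class exactly once. So these sending classes form another partition $\mathcal Q_\gamma$ of $N_\gamma$. Set $\mathcal P_\gamma=\mathcal Q_\gamma=\emptyset$ for $\gamma>\max_i|X_i|$, and $\mathcal P_\gamma=\mathcal Q_\gamma=\{N\}$ for $\gamma\le k-R$.

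Write $\mathcal P\preceq\mathcal Q$ if every block of $\mathcal P$ lies in a block of $\mathcal Q$. Then, for all integers $\gamma$,
$$\mathcal P_\gamma\preceq\mathcal Q_\gamma\preceq\mathcal P_{\gamma-1}.\tag{9}$$

Call a non-empty set $S\subseteq N_\gamma$ *$\gamma$-connected* if every partition $\mathcal D$ of $S$ satisfies
$$\sum_{A\in\mathcal D}|X_A|-|X_S|\ge(|\mathcal D|-1)\gamma.\tag{10}$$
This is a threshold condition on the multivariate mutual information used in [15].

**Lemma 13.** *Every block of $\mathcal P_\gamma$ is $\gamma$-connected, and every $\gamma$-connected set lies in a block of $\mathcal P_\gamma$.*

*Proof.* A $\gamma$-connected set is also $(\gamma-1)$-connected, so it suffices to treat $k-R\le\gamma\le\max_i|X_i|$. At time $\gamma$, (8) has two consequences for a non-empty $A\subseteq N_\gamma$. First, $f(A)\ge\gamma$. Second, if $f(A)\le\gamma$, then the joint knowledge of $A$ equals that of each member, so $A$ lies in one class.

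Let $C\in\mathcal P_\gamma$. By (8), some $A\supseteq C$ has $f(A)=\gamma$. Users outside $N_\gamma$ have not transmitted, so $f(A\cap N_\gamma)\le\gamma$. Thus $A\cap N_\gamma=C$ and $f(C)=\gamma$. For any partition $\mathcal D$ of $C$,
$$|X_C|-\gamma=r_C\le\sum_{A\in\mathcal D}(|X_A|-\gamma),$$
which is (10).

Now let $S$ be $\gamma$-connected. Let $C_1,\dots,C_s$ be the classes it meets, and let $U$ be their union. Counting packets and then applying (10) gives
$$|X_U|\le|X_S|+\sum_j\big(|X_{C_j}|-|X_{C_j\cap S}|\big)\le\gamma+\sum_j(|X_{C_j}|-\gamma)=\gamma+r_U .$$
So $f(U)\le\gamma$, and $U$ lies in one class. ∎

**Lemma 14.** *After a side deal, both $\mathcal Q_\gamma$ and $\mathcal Q'_\gamma$ lie between $\mathcal P_\gamma$ and $\mathcal P_{\gamma-2d-1}$ in the order $\preceq$.*

*Proof.* A packet held in $a$ blocks of $\mathcal D$ contributes $(a-1)^+$ to the left side of (10). So this side does not decrease when users gain packets, and a $\gamma$-connected set of $I$ is $\gamma$-connected in $I'$.

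By Lemma 3, the left side of (10) increases by at most $|\mathcal D|d$, which is at most $2d(|\mathcal D|-1)$ when $|\mathcal D|\ge2$. Also $N'_\gamma\subseteq N_{\gamma-2d}$. So a $\gamma$-connected set of $I'$ is $(\gamma-2d)$-connected in $I$.

Lemma 13 now gives $\mathcal P_\gamma\preceq\mathcal P'_\gamma\preceq\mathcal P_{\gamma-2d}$, and the claim follows from (9). ∎

Let $\beta=|G|/n$. For $C\ne N$, put
$$\varphi(C)=\frac{|G\setminus C|}{n-|C|}-\beta,$$
and put $\varphi(N)=0$. With $F(\mathcal Q)=\sum_{C\in\mathcal Q}\varphi(C)$, the total charge of the group is
$$q_G=\beta R+\sum_\gamma F(\mathcal Q_\gamma).\tag{11}$$
We control $F$ by the potential
$$\Psi(\mathcal Q)=\sum_{C\in\mathcal Q}\psi(|C|),\qquad\psi(a)=\frac an\Big(1+\sum_{j=1}^{a-1}\frac1{n-j}\Big).$$

**Lemma 15.** *Both $\Psi+F$ and $\Psi-F$ are non-decreasing in the order $\preceq$.*

*Proof.* It suffices to consider adding a singleton block and merging two blocks. For $C\ne N$, let $\nu_C$ be the uniform distribution on $N\setminus C$ minus the uniform distribution on $N$. Then $\varphi(C)=\nu_C(G)$. A signed measure of total mass zero is bounded in absolute value, on every set, by its negative mass. In particular, $|\varphi(\{i\})|\le1/n=\psi(1)$, which settles the first operation.

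Let $A$ and $B$ be disjoint blocks of sizes $a$ and $b$. We claim that
$$|\varphi(A\cup B)-\varphi(A)-\varphi(B)|\le\frac{ab}n\Big(\frac1{n-a}+\frac1{n-b}\Big).\tag{12}$$
Suppose that $a+b<n$. The measure $\nu_{A\cup B}-\nu_A-\nu_B$ has mass $-b/(n(n-b))$ at each point of $A$ and $-a/(n(n-a))$ at each point of $B$. It is constant, and hence positive, elsewhere. This gives (12).

Suppose that $a+b=n$. Then the right side of (12) is $1$. Moreover, $\beta$ lies between $|G\cap A|/a$ and $|G\cap B|/b$. So $\varphi(A)$ and $\varphi(B)$ lie in $[-1,1]$ and have a non-positive product, which again gives (12).

Finally,
$$\psi(a+b)-\psi(a)-\psi(b)=\frac an\sum_{j=a}^{a+b-1}\frac1{n-j}+\frac bn\sum_{j=b}^{a+b-1}\frac1{n-j},$$
and this is at least the right side of (12). ∎

Write $2F=(\Psi+F)-(\Psi-F)$. Lemmas 14 and 15 give
$$F(\mathcal Q_\gamma)-F(\mathcal Q'_\gamma)\le\Psi(\mathcal P_{\gamma-2d-1})-\Psi(\mathcal P_\gamma).$$
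Summed over $\gamma$, the right side telescopes to $(2d+1)\psi(n)$. By (11) and Lemma 3,
$$q_G-q'_G\le d+(2d+1)(1+H_{n-1})\le d\,(3\ln n+7).\qquad∎$$

### F. Proof of Theorem 6

For the lower bound, split $n^2$ packets into $n$ blocks of size $n$, and let user $i$ miss exactly block $i$. Put $g=\lfloor(n-1)/2\rfloor$ and $G=\{1,\dots,g\}\cup\{n\}$. User $n$ sends the sum of one packet from each of the blocks $1,\dots,g$. Then $m'_i=n-1$ for $i\le g$, and $m'_i=n$ otherwise. Also $R\ge R'\ge n$.

Algorithm 2 of [1] gives every user the utility $n-R/n$ in $I$, and the utility $n-(g+R')/n$ in $I'$. All optimal pairs for an instance have the same total utility, so every max-min mechanism must give these same utilities. The saving is therefore
$$\frac{(g+1)R}{n}-\Big(\frac{(g+1)(g+R')}{n}-g\Big)\ge\frac{g(n-1-g)}n\ge\frac{n-2}4 .$$

For the upper bound, consider any deal under Algorithm 2. Let $\sigma$ be its saving, let $g=|G|$, and let $\Delta=\mu-\mu'$. By Lemma 3, the charge of each member falls by at most $(d-\Delta)^+$. The charge of each outsider rises by at most $\Delta^+$, and $R-R'\le d$. Hence
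$$\sigma\le g(d-\Delta)^+\qquad\text{and}\qquad\sigma\le d+(n-g)\Delta^+.$$
If $\Delta\le0$ or $\Delta\ge d$, then $\sigma\le d$. Otherwise, adding the two bounds with weights $n-g$ and $g$ gives
$$n\sigma\le d\,g(n-g+1)\le d\,(n+1)^2/4.$$
In all cases, $\sigma\le d(n+3)/4$. ∎
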